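# Statistical unique recovery from k+1 samples with matrices from codes

Claude

*Autonomous unpublished manuscript*

## I. Introduction: sparse recovery at the shortest sketch length

In compressive sampling, a vector $x\in\mathbb R^N$ with at most $k$ nonzero coordinates (a $k$-sparse vector) is observed only through its sketch $\Phi x$, where $\Phi$ is an $m\times N$ matrix and $m<N$. No decoder can succeed unless the sketch determines the signal. If this is required only for almost all signals, a Gaussian matrix needs $m=k+1$ rows, and no matrix can do with fewer.

Mazumdar and Barg [10] study this requirement, the statistical unique recovery property (SURP), for matrices whose columns are the words of a binary code. For codes of dual distance greater than an even number $l$ they obtain it with $m$ of order $k^{2+2/l}$. For sufficiently incoherent matrices, the results of Tropp [14] and Calderbank et al. [2] give uniqueness with $m$ of order $k\log N$.

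How many samples beyond $k+1$ does the use of a code actually cost? We show that it costs none. If the dual distance is at least 5, and the codewords are at distance much greater than $\sqrt m$ from each other and from each other's complements, then $k+1$ samples suffice, whatever the value of $N$. Neither hypothesis can be relaxed. The result covers the dual BCH codes, one of which is simulated in [10].

## II. Statistical unique recovery and column exchange

Assume that $\Phi$ has no zero columns. Let the support $I$ of $x$ be a uniformly random $k$-subset of $[N]=\{1,\dots,N\}$. Throughout, the vector of nonzero entries is drawn from a distribution that has a density on $\mathbb R^k$.

*Definition 1 (SURP):* The matrix $\Phi$ is $(k,\epsilon)$-SURP if, with probability at least $1-\epsilon$, no $k$-sparse $y\ne x$ satisfies $\Phi y=\Phi x$.

Call $I$ *closed* if its columns are linearly independent and their span contains no other column. Subsets of closed sets are closed.

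*Lemma 1:* $\Phi$ is $(k,\epsilon)$-SURP if and only if a proportion at least $1-\epsilon$ of the $k$-subsets are closed.

*Proof:* Let $I$ be closed. If $J\not\subset I$ and $|J|\le k$, the span of $J$ meets the span of $I$ in a proper subspace of the latter. Almost surely $\Phi x$ avoids these finitely many subspaces, and then $x$ is unique.

If $I$ is dependent, add to $x$ a null vector supported on $I$. If $I$ spans a column $j\notin I$, add a null vector supported on $I\cup\{j\}$, scaled to cancel one entry of $x$. In both cases $x$ is not unique. ∎

The usual way to show that $I$ is closed is a union bound over the other $N-k$ columns. We replace it by a symmetry, the one that makes basis-exchange walks on matroids reversible (see [5]).

Let $\xi_1,\dots,\xi_N$ be the columns in uniformly random order. Let $\mathcal E_k$ be the event that $\xi_1,\dots,\xi_k$ are linearly independent and span another column. Consider all tuples $(v_0,\dots,v_k)$ of distinct columns that have rank exactly $k$, and give each of them the mass

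$$Q_k(v_0,\dots,v_k)=\frac1{N(N-1)\cdots(N-k+1)}\cdot\frac1z,$$

where $k+z$ is the number of columns in its span. The measure $Q_k$ need not have total mass 1. Each tuple satisfies a relation $\sum u_iv_i=0$, unique up to scale. The support of $u$ is a minimal dependent set, or *circuit*, and we denote its size by $g$.

*Lemma 2 (Exchange):* $Q_k$ is invariant under permutations of the $k+1$ entries. For every $i$ and every set $\mathcal A$ of $k$-tuples,

$$Q_k\big(u_i\ne0,\ (v_l)_{l\ne i}\in\mathcal A\big)=\Pr\big(\mathcal E_k,\ (\xi_1,\dots,\xi_k)\in\mathcal A\big).\tag{1}$$

In particular, $\Pr(\mathcal E_k)=Q_k(u_0\neq0)$.

*Proof:* The number $z$ depends only on the span. We have $u_i\ne0$ exactly when the other $k$ entries are independent. Given those entries, there are $z$ choices of $v_i$. ∎

As a first application, we relate the two properties considered in [10]. A matrix is $(k,\delta,\epsilon)$-SRIP if, for a proportion at least $1-\epsilon$ of the $k$-subsets, all eigenvalues of the Gram matrix of the chosen columns lie in $[1-\delta,1+\delta]$.

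*Proposition 1:* If $\Phi$ has pairwise nonparallel unit columns and is $(k,\delta,\epsilon)$-SRIP with $\delta<1/2$, then it is $(k,3\epsilon)$-SURP.

*Proof:* Since $g\ge3$, at least a third of the indices of a circuit satisfy $u_i^2\le\|u\|^2/3$. For such an index,
$$\Big\|\sum_{l\ne i}u_lv_l\Big\|^2=u_i^2\le\frac12\sum_{l\ne i}u_l^2,$$
so the other $k$ columns violate the eigenvalue bound. By Lemma 2, $\Pr(\mathcal E_k)$ is at most three times the probability that $I$ is independent and violates the bound. Dependent sets violate it as well. ∎

Barg, Mazumdar and Wang [1] establish SRIP with $m=O(k)$ for a number of deterministic families. However, for linear codes of dual distance at least 5 the Gram spectrum follows the Marchenko–Pastur law [3]. Hence Proposition 1 does not apply to them when $k/m$ is close to 1, and a finer use of Lemma 2 is needed.

## III. SURP matrices from codes

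Let $\mathcal C\subset\{0,1\}^m$ be a code with $N$ words, not necessarily linear. Its sampling matrix is obtained by the substitution $0\mapsto1$, $1\mapsto-1$. We omit the normalization by $\sqrt m$, which does not affect SURP. The *separation* of $\mathcal C$ is

$$d=\min_{c\ne c'}\min\{d_H(c,c'),\,m-d_H(c,c')\},$$

where $d_H$ is the Hamming distance.

By Delsarte's theorem [8, Ch. 5], the dual distance satisfies $d^\perp\ge5$ exactly when any four coordinates of a uniformly random column $\xi$ are independent uniform signs. In that case, for every symmetric matrix $B$ and every vector $w$,

$$\mathsf E\,\xi^TB\xi=\operatorname{tr}B,\qquad \operatorname{Var}(\xi^TB\xi)\le2\|B\|_F^2,\qquad \mathsf E\langle\xi,w\rangle^4\le3\|w\|^4.\tag{2}$$

Taking $w$ to be a column shows that $N\ge m^2/3$.

Our main result is the following.

*Theorem 1:* For every $\epsilon>0$ there is a constant $K$ such that the sampling matrix of every $(m,N)$ code with $d^\perp\ge5$ and $d\ge K\sqrt m$ is $(k,\epsilon)$-SURP for all $k\le m-1$.

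The coherence of the matrix is $1-2d/m$, so it is allowed to approach 1. Without any assumption on $d$, relations of bounded length are the only obstruction.

*Theorem 2:* Consider codes with $d^\perp\ge5$ and $m\to\infty$, and let $I$ be a uniformly random $(m-1)$-subset of $[N]$. The following are equivalent:

1) $I$ is closed with probability tending to 1.

2) For each fixed $L$, the probability that some $J\subset I$ with $|J|\le L$ spans a column outside $J$ tends to 0.

The hypotheses of Theorem 1 are sharp.

*Theorem 3:* Fix $K>0$ and $0<a<1$. There is a sequence of linear codes with $d^\perp=4$ and $d\ge m/5$, and another with $d^\perp\ge5$ and $d\ge K\sqrt m$, for which $m\to\infty$ and the proportion of closed $k$-subsets is bounded away from 1 when $k\ge am$.

The closest earlier results concern the full cube. Odlyzko [12] showed that $k\le m-10m/\log m$ independent uniform sign vectors typically span no sign vector other than themselves and their negatives. Kahn, Komlós and Szemerédi [7] extended this to $k\le m-C$, and a preprint of Irmatov [6] treats $k\le m-1$. In that setting all entries are independent and the Littlewood–Offord inequality is available. For codes the inequality fails: about half of the words of the dual of the double-error-correcting BCH code of length $2^r-1$, $r$ odd, have the same weight.

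The main step of our proof is to exclude circuits of size proportional to $m$. The coefficients of such a circuit would look like a Gaussian sample, so the ratio of two of them would be below $t$ with probability of order $t$. By Lemma 2, this ratio is also the ratio of the lengths of two vectors, each dominated in distribution by a nearly Gaussian vector in the plane. This makes the probability $o(t)$.

## IV. Projections of a random codeword

In Sections IV and V we assume that $d^\perp\ge5$ and that $m$ is large.

We show that a codeword looks Gaussian after projection onto the orthogonal complement of most of the sampled columns. For independent entries this idea is due to Tao and Vu [13], and for uniformly random directions see Diaconis and Freedman [4]. Here it has to be derived from four moments.

The orthogonal complements of the spans of $\xi_1,\dots,\xi_t$, $t=0,1,\dots$, run through a chain $\mathbb R^m=H_m\supset H_{m-1}\supset\cdots$ with $\dim H_n=n$. Given $H_m,\dots,H_n$, we have $H_{n-1}=H_n\cap\xi^\perp$, where $\xi$ is uniform among the columns not orthogonal to $H_n$.

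Let $\zeta$ be a standard Gaussian vector in $\mathbb R^m$. For a subspace $H$ with orthogonal projector $P$, put
$$T_H=T^{(j)}_H=\mathsf E(P\xi)^{\otimes j}-\mathsf E(P\zeta)^{\otimes j}.$$
This tensor vanishes for $j\le3$. For a symmetric tensor $S$ over $H$, let $\|S\|$ be the Euclidean norm of its entries, and let $\operatorname{tr}S$ be its contraction over two indices.

*Lemma 3:* For $j\ge4$, $0\le i\le j/2$ and $1\le n\le m$,
$$\mathsf E\,\|\operatorname{tr}^iT_{H_n}\|^2\le C_j\,n^{j-1}/m.$$

*Proof:* Constants in this proof depend only on $j$.

*Step 1: $n=m$.* Write $T=T_{\mathbb R^m}$, and let $\gamma_j$ be the $j$th moment of $\mathcal N(0,1)$. Put
$$f(\zeta)=\langle T,\zeta^{\otimes j}\rangle=\mathsf E_\xi\langle\xi,\zeta\rangle^j-\gamma_j\|\zeta\|^j.$$
By Wick's formula, $\mathsf Ef^2$ is a combination of the numbers $\|\operatorname{tr}^iT\|^2$ with positive integer coefficients. So it suffices to show that $\mathsf Ef^2=O(m^{j-2})$.

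Let $\rho=\langle\xi,\xi'\rangle/m$ for independent uniform columns $\xi,\xi'$. Then $\mathsf E\rho=\mathsf E\rho^3=0$, $\mathsf E\rho^2=1/m$, and $\mathsf E|\rho|^b\le3/m^2$ for $b\ge4$. Therefore
$$\mathsf E\langle\xi,\zeta\rangle^j\langle\xi',\zeta\rangle^j=m^j\sum_b b!\binom jb^2\gamma_{j-b}^2\,\mathsf E\rho^b=\gamma_j^2m^j\Big(1+\frac{j^2}{2m}\Big)+O(m^{j-2}).$$
For odd $j$ we have $\gamma_j=0$, and we are done. For even $j$, the formula $\mathsf E\|\zeta\|^{2a}=m(m+2)\cdots(m+2a-2)$ gives
$$\mathsf E\|\zeta\|^{2j}=m^j\Big(1+\frac{j^2-j}m\Big)+O(m^{j-2}),$$
$$\mathsf E\langle\xi,\zeta\rangle^j\|\zeta\|^j=\gamma_jm^{j/2}\,\frac{\mathsf E\|\zeta\|^{2j}}{\mathsf E\|\zeta\|^j}=\gamma_jm^j\Big(1+\frac{3j^2-2j}{4m}\Big)+O(m^{j-2}).$$
The terms of order $m^j$ and $m^{j-1}$ in $\mathsf Ef^2$ cancel.

*Step 2: the removed direction.* Fix $H=H_n$ with $n\ge n_0=\max(16,j)$. Put $Z=\|P\xi\|^2/n-1$ and $G=\{Z\ge-1/2\}$. By (2), $\mathsf EZ^2\le2/n$ and $\Pr(G^c)\le8/n$.

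Let $\theta=P\xi/\|P\xi\|$, and let $\mathsf E'$ denote expectation conditional on $P\xi\ne0$. This event contains $G$ and has probability at least $1/2$. For a unit vector $e\in H$, (2) and the Cauchy–Schwarz inequality give
$$\mathsf E'[\langle\theta,e\rangle^2;G]\ge\frac1n\mathsf E\big[\langle\xi,e\rangle^2(1-2|Z|)\big]\ge\frac1n-\frac5{n^{3/2}}.\tag{3}$$

Let $D$ denote contraction of one index with $\theta$, and put $R=D^2-\frac1n\operatorname{tr}$. Neither $D$ nor $R$ increases norms. If $B$ is a symmetric matrix on $H$ with traceless part $B_0$, then $RB=\xi^TB_0\xi/\|P\xi\|^2$. Applying (2) to each matrix slice of a tensor $S$, we get
$$\mathsf E'[\|RS\|^2;G]\le16\|S\|^2/n^2.\tag{4}$$
Adding the contribution of $G^c$ yields
$$\mathsf E'\|RS\|\le C\|S\|/n,\qquad \mathsf E'\|RS\|^2\le C\|S\|^2/n.\tag{5}$$

*Step 3: one step of the chain.* Put $S_i=\operatorname{tr}^iT_H$, with $S_i=0$ for $i>j/2$. Let $S_i'$ be the corresponding tensors for $H'=H\cap\theta^\perp$, and let $\Pi$ project tensors onto $H'$ in every index. Then
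$$S_i'=\Pi(\operatorname{tr}-D^2)^iT_H=\Pi\big[(1-i/n)S_i+\Delta_i\big],$$
where $\Delta_0=0$ and
$$\Delta_i=-iRS_{i-1}+\sum_{a=2}^i(-1)^a\binom iaD^{2a-2}\Big(RS_{i-a}+\frac1nS_{i-a+1}\Big).$$
Only tensors $S_b$ with $b<i$ occur here. With $M_i=\max_{b<i}\|S_b\|$ and $M_0=0$, (5) gives
$$\mathsf E'\|\Delta_i\|\le CM_i/n,\qquad \mathsf E'\|\Delta_i\|^2\le CM_i^2/n.$$

The tensor $S_i$ has order $q=j-2i$. The projections onto $\theta$ in its $q$ indices commute, so Bonferroni's inequality gives
$$\|\Pi S_i\|^2\le\|S_i\|^2-q\|DS_i\|^2+\binom q2\|D^2S_i\|^2.$$
Use this on $G$, and use $\|\Pi S_i\|\le\|S_i\|$ on $G^c$. By (3), applied to each vector slice of $S_i$, and by (4),
$$\mathsf E'\|\Pi S_i\|^2\le\Big(1-\frac qn+\frac C{n^{3/2}}\Big)\|S_i\|^2+\frac C{n^2}\|S_{i+1}\|^2.$$
Since $q+2i=j$, it follows that
$$\mathsf E'\|S_i'\|^2\le\Big(1-\frac jn\Big)\|S_i\|^2+\frac Cn\big(\|S_i\|M_i+M_i^2\big)+\frac C{n^{3/2}}\sum_b\|S_b\|^2.\tag{6}$$

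*Step 4: iteration.* Put $V(H)=\sum_i\lambda^{2i}\|S_i\|^2$, where $0<\lambda<1$. Then $\lambda^i\|S_i\|\le\sqrt V$ and $\lambda^iM_i\le\lambda\sqrt V$. For sufficiently small $\lambda=\lambda(j)$, (6) gives
$$\mathsf E'V(H')\le\Big(1-\frac{j-1}n+\frac C{n^{3/2}}\Big)V(H).$$
Hence $\mathsf EV(H_n)\le C(n/m)^{j-1}V(H_m)\le Cn^{j-1}/m$ for $n\ge n_0$. For $n<n_0$, use $\|\operatorname{tr}^iT_{H_n}\|\le C\|T_{H_{n_0}}\|$. ∎

*Lemma 4:* Draw $m-n$ columns and $s\le n$ further columns $\eta_1,\dots,\eta_s$, all without replacement. Let $\mathcal I$ be the event that the first $m-n$ are linearly independent, and let $P$ project onto their orthogonal complement. Then, with an absolute constant $C$:

a) $\Pr(\mathcal I,\ \|P\eta_1\|^2<n/2)\le C\big(n^{-2}+(mn)^{-1/2}\big)$.

b) $\Pr(\mathcal I,\ |\langle P\eta_1,P\eta_2\rangle|\ge n/4)\le C\big(n^{-3}+(mn)^{-1}\big)$.

c) Fix $n$ and $s$. Let $\mathcal F$ be a topologically closed set of $n\times s$ matrices that is invariant under orthogonal maps of $\mathbb R^n$. If $\Gamma$ is an $n\times s$ standard Gaussian matrix, then
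$$\limsup_{m\to\infty}\Pr\big(\mathcal I,\ (P\eta_1,\dots,P\eta_s)\in\mathcal F\big)\le\Pr(\Gamma\in\mathcal F).$$

*Proof:* On $\mathcal I$ the range of $P$ is $H_n$. Each statement involves a bounded number of the $\eta_i$. Since $N\ge m^2/3$, we may replace them by independent uniform columns at the cost of a factor $1+O(1/m)$.

For a), write
$$\mathsf E_\xi(\|P\xi\|^2-n)^4=12n(n+4)+\sum_{a=2}^4\binom4a(-n)^{4-a}\operatorname{tr}^aT^{(2a)}_{H_n}.$$
By Lemma 3, this has mean $O(n^2+n^4(mn)^{-1/2})$. For b), write
$$\mathsf E_{\xi,\xi'}\langle P\xi,P\xi'\rangle^6=\|\mathsf E_\xi(P\xi)^{\otimes6}\|^2\le30n(n+2)(n+4)+2\|T^{(6)}_{H_n}\|^2,$$
which has mean $O(n^3+n^5/m)$. Both claims follow from Markov's inequality.

For c), choose an orthonormal basis of $H_n$. By Lemma 3, every moment of the conditional law of $P\xi$ given $H_n$ converges in probability to the Gaussian moment. By the method of moments, applied along subsequences, this law converges weakly in probability to the Gaussian law. Thus the matrix converges in distribution to $\Gamma$, and the portmanteau theorem applies. ∎

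We also need a fact about Gaussian matrices. For a unit vector $w\in\mathbb R^{n-1}$, let $W(w)$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the empirical distribution of the numbers $\sqrt{n-1}\,w_i$.

Call an $n\times(n-1)$ matrix $Y$ *$\beta$-regular* if its columns have norm less than $2\sqrt n$ and every unit vector $w$ with $\|Yw\|\le n^{1/4}$ satisfies $W(w)<\beta$. These matrices form an open set.

*Lemma 5:* For each $\beta>0$, the probability $\epsilon_n(\beta)$ that a standard Gaussian matrix $\Gamma$ is not $\beta$-regular tends to 0 as $n\to\infty$.

*Proof:* We use the net argument from Milman's proof of Dvoretzky's theorem [11]. The function $W$ is 1-Lipschitz, and it tends to 0 in probability for uniform $w$. By concentration on the sphere, $\Pr(W>\beta/4)\le e^{-cn}$ for large $n$, where $c=c(\beta)>0$.

Choose $0<\kappa<1$ with $(1+8/\beta)^\kappa<e^c$. Let $U$ be the span of the right singular vectors belonging to the $\lfloor\kappa n\rfloor$ smallest singular values of $\Gamma$. This subspace is uniformly distributed. A union bound over a $\beta/4$-net shows that $W\le\beta/2$ on its unit sphere with probability tending to 1.

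The empirical distribution of the singular values of $\Gamma/\sqrt n$ converges in probability to a law with no atom at 0 [9]. So, with probability tending to 1, the remaining singular values of $\Gamma$ exceed $c'\sqrt n$ for some $c'>0$. Then every unit vector $w$ with $\|\Gamma w\|\le n^{1/4}$ lies within $O(n^{-1/4})$ of the unit sphere of $U$, and $W(w)<\beta$. The bound on the columns follows from the exponential tail of the $\chi^2$ distribution. ∎

## V. Circuits and proofs of the main theorems

We bound $Q_k(u_0\ne0)$ separately for short, medium and long circuits. Throughout, $k\le m-1$.

*Lemma 6 (Short circuits):* If $d\ge1$, then $Q_k(u_0\ne0,\ g=L)\le C_L\,m/d^2$.

*Proof:* Let $v_0,\dots,v_{L-1}$ be a circuit with relation $u$, where $\|u\|_1=1$. Since $d\ge1$, the vector $u_0v_0+u_1v_1$ has coordinates of two different absolute values. It is therefore not a multiple of a sign vector, and $L\ge4$.

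The relation is determined up to sign by the set of distinct rows of an $m\times L$ sign matrix. Hence $u$ belongs to a finite set $\mathcal U_L$ that depends only on $L$, and all $|u_i|\ge c_L>0$.

Call two columns adjacent if their inner product is at least $c_Lm$ in absolute value. The identity $mu_i=-\sum_{l\ne i}u_l\langle v_l,v_i\rangle$ shows that the resulting graph on the circuit has no isolated vertex.

We can delete two vertices and keep this property. Indeed, cover the vertices by disjoint stars with at least two vertices each. Delete a star with two vertices, or two leaves of a star with at least four. If all stars have three vertices, delete a leaf from each of two of them.

Number the deleted vertices 0 and 1, with $|u_0|\le|u_1|$. The vector
$$w=-\sum_{l\ge2}u_lv_l=u_0v_0+u_1v_1$$
has at least $d$ nonzero coordinates, and on each of them it has the sign of $u_1v_1$. Thus, after reordering, $(v_1,\dots,v_{L-1})$ lies in the set $\mathcal A$ defined by two conditions:

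1) The graph on $v_2,\dots,v_{L-1}$ has no isolated vertex.

2) For some $u\in\mathcal U_L$, the vector $w=-\sum_{l\ge2}u_lv_l$ satisfies $|\langle v_1,\operatorname{sgn}w\rangle|=|\operatorname{supp}w|\ge d$.

Consider independent uniform columns. Condition 1) requires a forest with at least $(L-2)/2$ edges. Exposing each tree from its root and using (2), each edge costs a factor $3/(c_L^4m^2)$. Given $v_2,\dots,v_{L-1}$, condition 2) has probability at most $3|\mathcal U_L|/d^2$, again by (2). So $\Pr(\mathcal A)\le C_Lm^{2-L}d^{-2}$, and sampling without replacement changes only the constant. By Lemma 2,
$$Q_k(u_0\ne0,\ g=L)=\binom k{L-1}Q_k(\operatorname{supp}u=\{0,\dots,L-1\})\le\binom k{L-1}L!\,\Pr(\mathcal A).\qquad∎$$

*Lemma 7 (Medium circuits):* For integers $\ell\ge4$,
$$Q_k(u_0\ne0,\ \ell\le g<2\ell)\le C\Big(\frac1{\sqrt\ell}+\min\Big\{\frac\ell m,\frac1{m-k}\Big\}\Big).$$

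*Proof:* We may assume that $\ell\le k+1$. Put $s=\max\{2,\lfloor k/(8\ell)\rfloor\}$ and $n=m-k+s$. Then
$$\frac k{16\ell}\le s\le\frac{2m}\ell,\qquad n\ge\max\Big\{s,\ m-k,\ \frac m{16\ell}\Big\}.\tag{7}$$

Given $g$ and $u_0\ne0$, the rest of the support is a uniform subset of $[k]$ of size $h=g-1$. It meets $[s]$ in exactly two elements with probability at least
$$\binom s2\frac{h(h-1)}{k^2}\Big(1-\frac{(s-2)h}k\Big),$$
which is bounded below by a positive absolute constant. It therefore suffices to bound the total mass of the disjoint events
$$\mathcal S_{ab}=\big\{\operatorname{supp}u\cap\{0,\dots,s\}=\{0,a,b\}\big\},\qquad1\le a<b\le s.$$

Let $P$ project onto the orthogonal complement of $v_{s+1},\dots,v_k$. Call a pair of indices bad if one of the two projected columns has squared norm below $n/2$, or if their inner product is at least $n/4$ in absolute value.

On $\mathcal S_{ab}$ the vectors $Pv_0,Pv_a,Pv_b$ lie in a plane. Among three lines through the origin of a plane, two make an angle of at most $\pi/3$. So one of the three pairs is bad. By symmetry, $\{a,b\}$ is bad on at least a third of the mass of $\mathcal S_{ab}$. Now (1) and Lemma 4 give
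$$\sum_{a<b}Q_k(\mathcal S_{ab})\le3Q_k(u_0\ne0,\ [s]\text{ contains a bad pair})\le C\Big(\frac s{n^2}+\frac s{\sqrt{mn}}+\frac{s^2}{n^3}+\frac{s^2}{mn}\Big).$$
This is $O(1/n+\sqrt{s/m})$, and (7) completes the proof. ∎

*Lemma 8 (Long circuits):* For every fixed $\alpha>0$, $Q_{m-1}(g\ge\alpha m)\to0$ as $m\to\infty$.

*Proof:* Write $Q=Q_{m-1}$ and $p=Q(g\ge\alpha m)$. By symmetry, $\alpha p\le Q(u_0\ne0)\le1$. Fix $0<t<1/2$. We estimate the mass of
$$\mathcal R=\{0<|u_0|\le t|u_1|\}$$
in two ways.

*Upper bound.* Let $P$ project onto the orthogonal complement of $v_2,\dots,v_{m-1}$. On $\mathcal R$ this is a plane, and $u_0Pv_0+u_1Pv_1=0$, so $\|Pv_1\|\le t\|Pv_0\|$. Hence $\|Pv_1\|\le t^{2/3}$ or $\|Pv_0\|\ge t^{-1/3}$.

Apply (1) with $i=0$ in the first case and with $i=1$ in the second. Let $\chi$ be the length of a standard Gaussian vector in the plane. Lemma 4c) gives
$$\limsup_m Q(\mathcal R)\le\Pr(\chi\le t^{2/3})+\Pr(\chi\ge t^{-1/3})\le9t^{4/3},\tag{8}$$
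because $\Pr(\chi\le y)\le y^2/2$ and $\mathsf E\chi^4=8$.

*Lower bound.* The open sets $\{0<|y|<t\}$ and $\{|y|>1\}$ have Gaussian measure greater than $t/4$ and $1/4$, respectively. Choose $\beta>0$ so that the same holds for every distribution within Wasserstein distance $\beta$ of $\mathcal N(0,1)$.

Fix a large $n$ and put $J=\{0,\dots,n-1\}$. Now let $P$ project onto the orthogonal complement of $v_n,\dots,v_{m-1}$, so that
$$\sum_{l\in J}u_lPv_l=0.\tag{9}$$
Call $i\in J\cap\operatorname{supp}u$ regular if the matrix $Y_i=(Pv_l)_{l\in J\setminus\{i\}}$ is $\beta$-regular, and irregular otherwise. We discard two parts of the event $\{g\ge\alpha m\}$.

1) The part where $|J\cap\operatorname{supp}u|<\alpha n/2$. Given $g$, this count is hypergeometric with mean at least $\alpha n$. By Chebyshev's inequality, the mass of this part is at most $4p/(\alpha n)\le4/(\alpha^2n)$.

2) The part with more than $\alpha n/4$ irregular indices. By (1) and Lemma 4c), each index is irregular on a set of mass at most $\epsilon_n(\beta)+o(1)$. By Markov's inequality, the mass of this part is at most $4\epsilon_n(\beta)/\alpha+o(1)$.

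On the remainder there are at least $\alpha n/4\ge2$ regular indices. In particular, $\|Pv_l\|<2\sqrt n$ for every $l\in J$. Let $i$ be a regular index with the smallest $|u_i|$, and let $w$ be the vector $(u_l)_{l\in J\setminus\{i\}}$ scaled to unit length. By (9), for large $n$,
$$\|Y_iw\|\le\frac{2\sqrt n}{\sqrt{\alpha n/4-1}}\le n^{1/4}.$$
Hence $W(w)<\beta$. By the choice of $\beta$, at least $t(n-1)^2/16\ge tn(n-1)/32$ ordered pairs $(a,b)$ in $J$ satisfy $0<|u_a|\le t|u_b|$. Averaging over pairs and using the symmetry of $Q$, we obtain
$$Q(\mathcal R)\ge\frac t{32}\Big(p-\frac4{\alpha^2n}-\frac{4\epsilon_n(\beta)}\alpha-o(1)\Big).$$

Compare this with (8), letting first $m\to\infty$ and then $n\to\infty$. The result is $\limsup_m p\le288\,t^{1/3}$, and $t$ is arbitrary. ∎

*Proof of Theorems 1 and 2:* In Theorem 2, 1) implies 2) because subsets of closed sets are closed. For the other claims, consider a sequence of codes with $m\to\infty$ such that
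$$\max_{k\le m-1}Q_k(u_0\ne0,\ g\le L)\to0\quad\text{for every fixed }L.\tag{10}$$
We show that $\xi_1,\dots,\xi_{m-1}$ form a closed set with probability tending to 1.

This is sufficient. Condition 2) of Theorem 2 implies (10) by (1). If Theorem 1 failed for some $\epsilon$, there would be counterexamples with $k=m-1$ and $d/\sqrt m\to\infty$. These satisfy (10) by Lemma 6.

Fix $\alpha>0$ and a power of two $L\ge4$. Sum Lemma 7 over the powers of two between $L$ and $\alpha m$, and use (10) and Lemma 8 for the other circuit sizes. This gives
$$\Pr(\mathcal E_{m-1})\le C(L^{-1/2}+\alpha)+o(1).$$
Hence $\Pr(\mathcal E_{m-1})\to0$. Summing instead over all powers of two between $L$ and $m$ gives
$$\max_{k\le(1-\alpha)m}\Pr(\mathcal E_k)\le CL^{-1/2}+\frac{C\log m}{\alpha m}+o(1),\tag{11}$$
so this maximum also tends to 0.

It remains to prove linear independence. Let $p_n$ be the probability that $\xi_1,\dots,\xi_{m-n}$ are independent and span $\xi_{m-n+1}$. We need $\sum_{n\ge2}p_n\to0$. Fix $n_1$ and split the sum into three ranges.

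For $n\le n_1$, we have $p_n\to0$ by Lemma 4c).

For $n_1<n<\alpha m$, the terms sum to at most $C(1/n_1+\sqrt\alpha)$ by Lemma 4a).

For $n\ge\alpha m$, note that by (2) a subspace of codimension $n$ contains a proportion at most $2/n$ of the columns. Thus $p_n\le(2/n)\Pr(\mathcal E_{m-n})$, and these terms sum to $o(1)$ by (11).

Letting $n_1\to\infty$ and $\alpha\to0$ completes the proof. ∎

## VI. Examples and sharpness

Let $\mathcal B_r$, $r\ge4$, be the dual of the double-error-correcting BCH code of length $2^r-1$. It has $4^r$ words and dual distance 5, and its nonzero weights lie within $2^{r/2}$ of $2^{r-1}$ [8, Ch. 9]. By Theorem 1, its sampling matrix is $(m-1,o(1))$-SURP as $r\to\infty$. The code simulated in [10] is $\mathcal B_6$.

*Proof of Theorem 3:* Take $\mathcal C=\mathcal C_0\times\mathcal B_r$. Its dual distance is the smaller of the dual distances of the factors.

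For the first sequence, let $\mathcal C_0$ be the first-order Reed–Muller code of length $2^r$. Then $d^\perp=4$ and $d=(1/4+o(1))m$. For the second, let $\mathcal C_0=\mathcal B_{\lceil r/2\rceil+h}$, where $h$ is a fixed positive integer with $2^{h-2}\ge K$. Then $d^\perp=5$ and $d\ge K\sqrt m$ for large $r$. In both cases $|\mathcal C_0|=O(m)$ and $|\mathcal B_r|=\Theta(m^2)$.

Draw $\lceil am\rceil$ codewords. By the birthday estimate, with probability bounded away from 0 the first half of the sample contains two words $(c,b)$ and $(c',b)$. Given the first half, each later word begins with $c$ with conditional probability at least $1/(2|\mathcal C_0|)$. So, again with probability bounded away from 0, the second half contains a word $(c,b')$. The corresponding sign vectors satisfy
$$(c',b')=(c',b)+(c,b')-(c,b),$$
so neither the sample nor any set containing it is closed. ∎

Theorem 2 also covers the qualitative form of Odlyzko's problem at $k=m-1$. The code defined by $c_1+\dots+c_5=0$ has dual distance 5 and contains one word from each complementary pair. For $L$ independent uniform sign vectors, all $2^L$ row patterns occur with probability at least $1-2^L(1-2^{-L})^m$. In that case they span no new sign vector, because a linear form with values $\pm1$ on all of $\{\pm1\}^L$ is a coordinate up to sign. A union bound over $L$-subsets verifies condition 2).

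Our results concern uniqueness only. They provide no efficient or noise-tolerant decoder at $m=k+1$, and the proof gives no explicit value of $K(\epsilon)$.
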